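# The Optimal Rate of Strong Convergence in Hilbert Spaces via Γ-Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projection of a point onto a nonempty closed convex subset of a Hilbert space, when the set is accessible only through valid affine inequalities (cuts) whose gradients lie in a bounded set $G$. We introduce a dual ascent method without tuning parameters, based on a positive temperature version of Svaiter's Γ-duality. It converges strongly under the usual demiclosedness condition. On every problem, its error in norm is bounded in terms of the Kolmogorov widths of $G$ and a penalization gap. For every bounded, convex and symmetric $G$, this bound is optimal among deterministic methods on the problems with a given exact penalty parameter, up to absolute constant factors in the error and in the number of cuts. On these problems, widths of order $n^{-\alpha}$ give the rate $N^{-1/2-\alpha}$ after $N$ cuts, and the rate $N^{-1/2}$ can be improved exactly when $G$ is relatively compact. Only cuts are counted: each iteration also evaluates finite dimensional log-concave integrals.

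**Key words:** Γ-duality · Hilbert spaces · strong convergence · oracle complexity · Kolmogorov widths · subgradient method.

**Mathematics Subject Classification:** 49N15 · 90C25 · 90C60 · 41A46.

## 1 Introduction

Many problems in optimal control and in inverse problems ask for the point of a convex set that is closest to a given element of a Hilbert space. Usually the set cannot be handled as a whole, and an algorithm sees only one valid inequality at a time. The simplest algorithms of this kind may converge only weakly, as Güler [1] showed for the proximal point method. Convergence in norm is restored by a device of Haugazeau [2]. It appears in the proximal method of Solodov and Svaiter [3], in the weak-to-strong principle of Bauschke and Combettes [4], and in the subgradient method of Bello Cruz and Iusem [5].

Marques Alves and Melo [6] explained these results by means of Svaiter's Γ-duality [7]. In their account, the inequalities collected by a method form a dual variable, and Haugazeau's step is a dual ascent step. Strong convergence follows from asymptotic complementarity, provided that all weak cluster points are feasible. Their principle allows any choice of dual feasible iterates, and so it raises a quantitative question: how fast can the best choice converge in norm?

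Two extreme cases are understood. Pang [8] proved the rate $O(N^{-1/2})$ in norm for Haugazeau's method under a linear error bound. In dimension $n$, on the other hand, the center of gravity method [9, 10] reduces the error geometrically every $n$ steps. For convex minimization, both regimes are optimal in the sense of Nemirovsky and Yudin [11], and Rodomanov and Nesterov [12] combined the subgradient and ellipsoid rates in one method. Recent work [13, 14] treats the complexity in function values when the geometry of the domain does not match that of the subgradients. Infinite dimensional applications typically lie between the two extremes, because the gradients of the constraints are images under a compact operator. Compactness is known to accelerate greedy approximation from a dictionary; see [15] and the references there. We know of no corresponding sharp result for strongly convergent projection methods.

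This paper answers the question in terms of the number of cuts. Suppose that their gradients lie in a bounded set $G$, with Kolmogorov widths $w_1\ge w_2\ge\cdots$, and put

$$E_N(G):=\frac1{\sqrt N}\,\max_{1\le n\le N}\big(2^{-N}w_1\cdots w_n\big)^{1/n}. \tag{1}$$

We construct one method whose iterate $x^k$ after $k\ge2^{14}N$ cuts satisfies

$$\|x^k-P_C(x^0)\|\le\max\big\{2\sqrt{\omega(\nu)},\ 2^{15}\nu E_N(G)\big\},\qquad\forall\,\nu>0. \tag{2}$$

Here $\omega(\nu)$ is the loss in optimal value when the constraint is replaced by a penalty with weight $\nu$. It tends to zero as $\nu\to\infty$ under demiclosedness, and it vanishes for large $\nu$ under a linear error bound. The method knows neither $G$ nor $\omega$.

Conversely, let $G$ be any bounded, convex and symmetric set. We show that every deterministic method using $N$ cuts has error at least $\nu E_{8N}(G)/9$ on some problem with $\omega(\nu)=0$. No logarithm separates the two bounds, and no regularity of the widths is assumed. For compact ellipsoids, the lower bound holds even if the cuts are exact linearizations of a convex function.

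The method replaces the minimum defining the dual function by a Gaussian soft minimum, and requests cuts at the mean of the associated Gibbs measure. Several ingredients have earlier sources. Cutting through a mean is the center of gravity idea, and temperature schedules were used for convex optimization in [16]. Gibbs means are known estimators of projections and proximal points, with error of order $\sqrt{nT}$ in dimension $n$ at temperature $T$ [17]. Our log-determinant is, up to a constant, the information gain of [18], and our test for increasing the penalty resembles the discrepancy principle [19]. The main new tool is Proposition 3.2, which bounds the cost of changing the temperature by an effective dimension of the cuts. These costs add up to a single log-determinant, which is why no logarithm is lost.

Section 2 fixes the setting and collects auxiliary facts. Section 3 develops Γ-duality at positive temperature. Section 4 contains the algorithm, its rate and the matching lower bound. Section 5 treats subgradient type methods.

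## 2 Preliminaries and Notations

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $x^0\in\mathcal H$. We consider the problem

$$\begin{cases}\min\ f(x):=\frac12\|x-x^0\|^2\\ \text{s.t. }\ x\in C,\end{cases} \tag{3}$$

with solution $p:=P_C(x^0)$ and value $f^*:=f(p)$.

### 2.1 Basic Facts on Γ-Duality

Let $\Gamma$ be the set of maxima of finitely many continuous affine functions on $\mathcal H$. As in [6, 7], the dual feasible set and the dual function are

$$\Gamma(C):=\{\xi\in\Gamma:\ \xi\le0\text{ on }C\},\qquad \varphi(\xi):=\min_{x\in\mathcal H}\ f(x)+\xi(x).$$

We denote the minimizer by $x(\xi)$. Since $f+\xi$ is strongly convex with modulus one,

$$\tfrac12\|x(\xi)-p\|^2\le f^*-\varphi(\xi),\qquad\forall\,\xi\in\Gamma(C). \tag{4}$$

**Definition 2.1.** *Let $G\subset\mathcal H$ be bounded. An* oracle *for $C$ with gradients in $G$ assigns to each $y\in\mathcal H$ an affine function $\gamma_y\in\Gamma(C)$, called a* cut, *with $\nabla\gamma_y\in G$. Its* residual *and its* penalization gap *are*

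$$g(y):=\max\{\gamma_y(y),0\},\qquad \omega(\nu):=f^*-\inf_{y\in\mathcal H}\big(f(y)+\nu g(y)\big)\quad(\nu>0).$$

*The oracle is* demiclosed *if every bounded sequence $\{y^n\}$ with $g(y^n)\to0$ has all its weak cluster points in $C$.*

The residual need not be convex or continuous. Since $g\ge0$ and $g(p)=0$, the function $\omega$ is nonincreasing and $0\le\omega\le f^*$. If $\omega(\nu)=0$, we call $\nu$ an *exact penalty parameter*.

For example, let $Q$ belong to the class of operators studied in [4], with $C=\operatorname{Fix}Q$. This means that $\langle y-Qy,x-Qy\rangle\le0$ for all $y\in\mathcal H$ and $x\in C$. Dividing this inequality by $\|y-Qy\|$, when $y\ne Qy$, gives an oracle with $g(y)=\|y-Qy\|$. It is demiclosed if $Q$ is the resolvent of a maximal monotone operator.

**Lemma 2.1.** *a) If the oracle is demiclosed, then $\omega(\nu)\to0$ as $\nu\to\infty$.*

*b) Suppose that $\operatorname{dist}(y,C)\le\kappa\,g(y)^\theta$ whenever $f(y)\le f^*$, where $\kappa>0$ and $0<\theta\le1$. If $\theta=1$, then $\omega(\nu)=0$ for $\nu\ge\kappa\|p-x^0\|$. If $\theta<1$, then $\omega(\nu)=O(\nu^{-\theta/(1-\theta)})$.*

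*Proof.* If a) fails, there are $\varepsilon>0$ and points $y^n$ with $f(y^n)+ng(y^n)\le f^*-\varepsilon$. This sequence is bounded and $g(y^n)\to0$. It therefore has a weak cluster point $z\in C$, and $f(z)\le f^*-\varepsilon$, which is impossible.

For b), put $d=\|p-x^0\|$. If $f(y)\le f^*$, then

$$f^*-f(y)\le d\,(d-\|y-x^0\|)\le d\operatorname{dist}(y,C).$$

Hence $\omega(\nu)\le\sup_{u\ge0}(d\kappa u^\theta-\nu u)$, which gives both claims. □

### 2.2 Basic Facts on Widths

The Kolmogorov widths of $G$, indexed from one, are

$$w_n:=\inf_{\dim V<n}\ \sup_{a\in G}\ \operatorname{dist}(a,V),$$

where $V$ runs over linear subspaces. Thus $w_1=\sup_{a\in G}\|a\|$, and $w_n\to0$ if and only if $G$ is relatively compact. We write

$$\tau_N:=\max_{1\le n\le N}\big(2^{-N}w_1\cdots w_n\big)^{1/n},$$

so that $E_N(G)=\tau_N/\sqrt N$. This expression is familiar from the entropy numbers of diagonal operators [20]. Note that

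$$\max\{2^{-N}w_1,\ w_N/2\}\le\tau_N\le w_1. \tag{5}$$

Given $a_1,\dots,a_K\in\mathcal H$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator $S:=\sum_i\langle a_i,\cdot\rangle a_i$, completed by zeros. For $t>0$ define

$$D(t):=\sum_i\frac{\lambda_i}{\lambda_i+t^2},\qquad \Lambda(t):=\sum_i\log\Big(1+\frac{\lambda_i}{t^2}\Big).$$

**Lemma 2.2.** *a) $D(t)\le\Lambda(t)$ and $\sum_{i\ge0}D(2^{i/2}t)\le2.45\,\Lambda(t)$.*

*b) If $a_1,\dots,a_K\in G$ and $t^2\ge K\tau_N^2/N>0$, then $\Lambda(t)\le10N$.*

*Proof.* Item a) follows from the relations, valid for $u\ge0$,

$$\frac u{u+1}\le\log(1+u),\qquad \sum_{i\ge1}\frac u{u+2^i}\le\int_0^\infty\frac{u\,dv}{u+2^v}=\frac{\log(1+u)}{\log2}.$$

For b), Ky Fan's principle gives $\sum_{i\ge n}\lambda_i\le\sum_l\operatorname{dist}(a_l,V)^2$ whenever $\dim V<n$. Hence $\sum_{i\ge n}\lambda_i\le Kw_n^2$, and so $\lambda_{2n}\le\lambda_{2n-1}\le Kw_n^2/n$. As the widths are nonincreasing, the definition of $\tau_N$ yields $\prod_{n\le N}\max\{1,w_n/\tau_N\}\le2^N$. The first $2N$ terms of $\Lambda(t)$ therefore add up to at most

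$$2\sum_{n=1}^N\log\Big(1+\frac Nn\,\frac{w_n^2}{\tau_N^2}\Big)\le2\log\binom{2N}{N}+4N\log2\le8N\log2.$$

By (5), the remaining terms add up to at most $Kw_N^2/t^2\le4N$. □

### 2.3 Basic Facts on Log-Concave Measures

We use two classical inequalities.

- *Grünbaum's inequality* [21, Lemma 5.4]. If a real random variable $X$ has a log-concave density, then $\mathbb P(X\ge\mathbb EX)\le1-1/e$. By Prékopa's theorem, this applies to nonconstant affine functions of a random vector with a log-concave density.
- *Šidák's inequality* [22]. If $X_1,\dots,X_K$ are centered and jointly Gaussian, then $\mathbb P(\max_i|X_i|\le c)\ge\prod_i\mathbb P(|X_i|\le c)$.

Let $U$ be a square integrable random vector in a Euclidean space. We write $\mathrm{KL}(U\,|\,\Sigma)$ for the relative entropy of its law with respect to the centered Gaussian law of covariance $\Sigma\succ0$. Then

$$\mathrm{KL}(U\,|\,TI)=\frac{\|\mathbb EU\|^2}{2T}+\mathrm{KL}(U-\mathbb EU\,|\,TI), \tag{6}$$

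$$\mathrm{KL}(U\,|\,TI)\le\mathrm{KL}(U\,|\,\Sigma)+\tfrac12\log\det(T\Sigma^{-1})\qquad\text{if }\Sigma\preceq TI, \tag{7}$$

and, for independent $U_1,U_2$ and positive $\alpha,\beta$,

$$\mathrm{KL}(\alpha U_1+\beta U_2\,|\,\alpha^2\Sigma_1+\beta^2\Sigma_2)\le\mathrm{KL}(U_1\,|\,\Sigma_1)+\mathrm{KL}(U_2\,|\,\Sigma_2). \tag{8}$$

Relations (6) and (7) follow by comparing Gaussian densities. Relation (8) is the data processing inequality.

## 3 Γ-Duality at Positive Temperature

Let $\xi\in\Gamma$ and $T>0$. Choose a finite dimensional subspace $V$ containing the gradients of the affine pieces of $\xi$, and let $W$ be a standard Gaussian vector in $V$. Let $Y$ be a random point of $x^0+V$ with density proportional to $e^{-(f+\xi)/T}$. We define

$$\varphi_T(\xi):=-T\log\mathbb E\,e^{-\xi(x^0+\sqrt TW)/T},\qquad y_T(\xi):=\mathbb EY,\qquad s_T(\xi):=\mathbb E\,\xi(Y)+T.$$

These objects do not depend on $V$, because $\xi$ is constant in the directions orthogonal to its gradients. Like $\varphi$, the function $\varphi_T$ is nondecreasing in $\xi$.

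If $\xi$ is affine, then $\varphi_T(\xi)=\varphi(\xi)$ and $y_T(\xi)=x^0-\nabla\xi$, as in [6]. The two theories differ on maxima of cuts. There, a cut which is deep enough at $y_T(\xi)$ increases $\varphi_T$ by an amount that does not depend on the size of its gradient.

**Proposition 3.1.** *If $\ell\in\Gamma$ is affine and $\ell(y_T(\xi))\ge s_T(\xi)$, then*

$$\varphi_T(\max\{\xi,\ell\})\ge\varphi_T(\xi)+0.45\,T.$$

*Proof.* Take $V$ containing $\nabla\ell$ as well. Let $(Y,\zeta)$ have density proportional to $e^{-(f(y)+z)/T}$ on the epigraph $\{(y,z)\in(x^0+V)\times\mathbb R: z\ge\xi(y)\}$. This density is log-concave. Integrating in $z$ shows that its mean is $(y_T(\xi),s_T(\xi))$ and that

$$\mathbb P\big(\zeta-\ell(Y)\ge0\big)=e^{-(\varphi_T(\max\{\xi,\ell\})-\varphi_T(\xi))/T}.$$

The variable $\zeta-\ell(Y)$ has nonpositive mean. By Grünbaum's inequality, the probability is at most $1-1/e<e^{-0.45}$. □

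We now compare different temperatures. Fix $a_1,\dots,a_K\in\mathcal H$, let $D$ and $\Lambda$ be as in Section 2.2, and define the nonincreasing function

$$\Omega(r):=\inf_{t>0}\Big(\frac{4t}r+2D(t)\Big),\qquad r>0.$$

We also set

$$\Theta(\xi,T):=\frac{\varphi_T(\xi)-\varphi(\xi)}T,\qquad \delta_T(\xi):=f(y_T(\xi))+s_T(\xi)-\varphi(\xi).$$

**Proposition 3.2.** *Let $\mu>0$, and suppose that the affine pieces of $\xi\in\Gamma$ have gradients in $\{0,\mu a_1,\dots,\mu a_K\}$. Let $T>0$ and $r:=\sqrt T/\mu$. Then*

*a) $0\le\Theta(\xi,T)\le4t/r+\Lambda(t)$ for all $t>0$;*

*b) $1\le\delta_T(\xi)/T\le2\Omega(r)+1$;*

*c) $\Theta(\xi,T/4)\ge\Theta(\xi,T)-\Omega(r)$;*

*d) $\Theta(\xi,4T)\ge\Theta(\xi,T)-2\Omega(r)$.*

*Proof.* We work in $V=\operatorname{span}\{a_1,\dots,a_K\}$ and write $\Theta(T)=\Theta(\xi,T)$. Put $q=x(\xi)$ and

$$R(u):=\xi(q+u)-\xi(q)+\langle q-x^0,u\rangle.$$

The vector $x^0-q$ is a subgradient of $\xi$ at $q$, and hence a convex combination of the gradients of the pieces. Thus $R$ is convex and

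$$0\le R(u)\le2\mu\max_i|\langle a_i,u\rangle|. \tag{9}$$

Since $(f+\xi)(q+u)=\varphi(\xi)+\frac12\|u\|^2+R(u)$, a translation gives $\Theta(T)=-\log\mathbb E\,e^{-R(\sqrt TW)/T}\ge0$.

Let $U_T:=Y-q$. Its density with respect to the law of $\sqrt TW$ is $e^{\Theta(T)-R/T}$. For any square integrable $U$ in $V$, the relative entropy of $U$ with respect to $U_T$ is nonnegative. This gives the Gibbs variational inequality

$$\Theta(T)\le\frac{\mathbb ER(U)}T+\mathrm{KL}(U\,|\,TI), \tag{10}$$

with equality for $U=U_T$. By (6), we obtain $\Theta(T)=A(T)+L(T)$, where

$$A(T):=\frac{\mathbb ER(U_T)+\frac12\|\mathbb EU_T\|^2}T\ge0,\qquad L(T):=\mathrm{KL}(U_T-\mathbb EU_T\,|\,TI).$$

Expanding $f(q+\mathbb EU_T)$ and $\mathbb E\,\xi(q+U_T)$ shows that $\delta_T(\xi)=T(A(T)+1)$.

Next we construct a random vector which is close to Gaussian and on which $R$ is small. Fix $t>0$, put $B=(I+S/t^2)^{-1}$, and let $Z_0$ be centered Gaussian in $V$ with covariance $B$. The numbers $l_i=\langle a_i,Ba_i\rangle/t^2$ lie in $[0,1]$ and add up to $\operatorname{tr}(I-B)=D(t)$. The inequalities of Šidák and Chebyshev give

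$$\mathbb P\big(\max_i|\langle a_i,Z_0\rangle|\le2t\big)\ge\prod_i(1-l_i/4)\ge e^{-D(t)/3}.$$

Let $Z$ be $Z_0$ conditioned on this symmetric event. Using (9), we have

$$\mathbb EZ=0,\qquad\mathrm{KL}(Z\,|\,B)\le D(t)/3,\qquad R(cZ)\le4c\mu t\quad(c\ge0). \tag{11}$$

Taking $U=\sqrt TZ$ in (10) and applying (7), we get $\Theta(T)\le4t/r+D(t)/3+\Lambda(t)/2$. This proves a).

Now let $T'\in\{T,T/4\}$, and define $\beta>0$ by $\beta^2=1-T'/(4T)$, so that $\beta^2\le15/16$. With $Z$ independent of $U_{T'}$, put

$$U=\tfrac12U_{T'}+\beta\sqrt T\,Z,\qquad \Sigma=\tfrac{T'}4I+\beta^2TB=T\big(I-\beta^2(I-B)\big).$$

Convexity and (11) give $R(U)\le\frac12R(U_{T'})+4\mu t\sqrt T$. By (8),

$$\mathrm{KL}(U-\mathbb EU\,|\,\Sigma)\le L(T')+D(t)/3.$$

Since $-\log(1-\beta^2u)\le u\log16$ for $u\in[0,1]$, we also have $\frac12\log\det(T\Sigma^{-1})\le D(t)\log4$. We insert these estimates in (10), using (6), (7) and $\mathbb EU=\frac12\mathbb EU_{T'}$. As $1/3+\log4<2$, the infimum over $t$ yields

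$$\Theta(T)\le\frac{T'}{2T}A(T')+L(T')+\Omega(r).$$

For $T'=T$, this says that $A(T)\le2\Omega(r)$, which proves b). For $T'=T/4$, it implies c).

Finally, take $U=\frac12U_{4T}$ in (10). Since $R(u/2)\le R(u)/2$,

$$\Theta(T)\le\frac{\mathbb ER(U_{4T})}{2T}+\mathrm{KL}(U_{4T}\,|\,4TI)\le\Theta(4T)+A(4T).$$

Item b) at temperature $4T$ gives $A(4T)\le2\Omega(2r)\le2\Omega(r)$, and d) follows. □

## 4 A Sharp Strong Convergence Principle

### 4.1 The Algorithm and Its Rate

The dual iterate of the following algorithm is $\mu$ times the maximum of zero and all cuts received so far. The weight $\mu$ and the temperature $T$ vary during the run. To *heat* means to replace $(\xi,\mu,T)$ by $(2\xi,2\mu,4T)$.

**Algorithm C:**

0) Set $\xi^0=0$ and obtain $\gamma=\gamma_{x^0}$. If $\gamma(x^0)\le0$, set $\xi^k=0$ for all $k$ and stop. Otherwise set $k=1$ and
$$\mu=\frac{\gamma(x^0)}{\|\nabla\gamma\|^2},\quad T=\mu^2\|\nabla\gamma\|^2,\quad\xi^1=\max\{0,\mu\gamma\},\quad b=\varphi(\xi^1),\quad m=1;$$

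1) Compute $y=y_T(\xi^k)$, $s=s_T(\xi^k)$ and $\delta=\delta_T(\xi^k)$. Obtain $\gamma_y$ and set $\xi=\max\{\xi^k,\mu\gamma_y\}$;

2) If $\mu\gamma_y(y)<s$, then:

   a) if $s\le2\delta$, *cool*: set $b:=\varphi(\xi^k)$ and $m:=\delta/T$, and then $T:=T/4$;

   b) if $s>2\delta$, heat;

3) While $\varphi(\xi)>b+16mT$, heat;

4) Set $\xi^{k+1}=\xi$, $k:=k+1$ and go to **1**.

The primal iterates are $x^k:=x(\xi^k)$. Computing $x^k$ takes at most $k$ oracle calls.

*Remark 4.1.* All dual iterates belong to $\Gamma(C)$, and $0\le\xi^k\le\xi^{k+1}$. The loop in step 3 is finite, because $\varphi(\xi)\le f^*$ and $m\ge1$. The linearization of $\xi^k$ at $x^k$ with gradient $x^0-x^k$ is dual feasible and has the same primal point. Thus $\{x^k\}$ is generated by the Γ-Algorithm of [6].

**Theorem 4.1.** *Let the oracle have gradients in a bounded set $G$, and let $\{x^k\}$ be generated by Algorithm C. Then (2) holds for all $N\ge1$ and all $k\ge2^{14}N$.*

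*Proof.* If the algorithm stops in step 0, then $g(x^0)=0$ and $\omega\equiv f^*$, so (2) is trivial. Otherwise, fix $\nu$ and $N$, and put $K=2^{14}N$ and $t=2^7\tau_N$. By (4) and the monotonicity of $\varphi(\xi^k)$, it suffices to derive a contradiction from

$$\Delta:=f^*-\varphi(\xi^K)>\max\big\{2\omega(\nu),\ 256\cdot49\,\nu^2t^2/N\big\}. \tag{12}$$

We consider the run only up to $\xi^K$. Let $a_1,\dots,a_K$ be the gradients of its cuts, and use them to define $D$, $\Lambda$ and $\Omega$. By Lemma 2.2, $\Lambda(t)\le10N$.

The ratio $\sqrt T/\mu$ is unchanged by heating and is halved by cooling. After $j$ coolings it equals $r_j:=2^{-j}\|a_1\|$. The numbers $\Omega_j:=\Omega(r_j)$ are nondecreasing in $j$.

Let $J\ge0$ be the least integer with $r_J\le t/N$. By (5), $J\le2N$. For $j=J-1-i$ with $0\le i<J$, we have $r_j>2^it/N$. Evaluating the infimum that defines $\Omega_j$ at $2^{i/2}t$, we find $\Omega_j\le4N2^{-i/2}+2D(2^{i/2}t)$. Lemma 2.2 then gives

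$$\Omega_j\le24N\quad(j<J),\qquad\sum_{j<J}\Omega_j\le63N. \tag{13}$$

*Step 1: the weight stays below $4\nu$.* Let $\mu_j,b_j,m_j$ be the values of $\mu,b,m$ immediately after the $j$-th cooling, or after step 0 if $j=0$. We claim that $\mu<4\nu$ throughout the run, and that

$$f^*-b_j\le16\,m_jr_j^2\,\mu_j\max\{\mu_j,\nu\}. \tag{14}$$

For $k\le K$ we have $f^*-\varphi(\xi^k)>2\omega(\nu)$. By the definition of $\omega$,

$$0<\tfrac12\big(f^*-\varphi(\xi^k)\big)\le f(y)+\nu g(y)-\varphi(\xi^k),\qquad\forall\,y\in\mathcal H. \tag{15}$$

First take $k=1$ and $y=x^0$. Since $g(x^0)=\mu_0r_0^2$ and $\varphi(\xi^1)=\mu_0^2r_0^2/2$, the right side equals $\mu_0r_0^2(\nu-\mu_0/2)$. Hence $\mu_0<2\nu$, and (14) holds for $j=0$.

Next consider an iteration in which $\mu\gamma_y(y)<s$. As $s>0$, we have $g(y)\le s/\mu$. The right side of (15) is then at most $\delta+(\nu/\mu-1)s$.

- In case 2b) we have $\delta<s/2$, so this quantity can be positive only if $\mu<2\nu$.
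- In case 2a) the quantity is at most $2\delta\max\{1,\nu/\mu\}$. If this is the $j$-th cooling, then $\delta=4m_j\mu_j^2r_j^2$, and (14) follows.

Finally, consider a heating in step 3, preceded by exactly $j$ coolings. It requires $16m_j\mu^2r_j^2<f^*-b_j$, where $\mu\ge\mu_j$. By (14), this forces $\mu<\nu$. Thus every heating starts from a weight below $2\nu$, and the claim is proved.

*Step 2: the temperature changes rarely.* We have $m_0=1$ and, by Proposition 3.2 b), $m_j\le2\Omega_{j-1}+1$ for $j\ge1$. Suppose that $j\le J$ and that at least $j$ coolings occur. Then $m_j\le49N$ by (13), and $r_j\le2^{J-j}t/N$. Hence (14) and $\mu_j<4\nu$ give

$$\Delta\le64\cdot49\cdot4^{J-j}\mu_j\,\nu\,t^2/N.$$

Comparing with (12), we obtain $\mu_j>4\nu\cdot4^{j-J}$. For $j=J$ this contradicts Step 1, so fewer than $J$ coolings occur. For $j<J$ it shows that fewer than $2(J-j)$ heatings occur after the $j$-th cooling (after step 0, if $j=0$).

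Call each heating or cooling an *event*. Say that an iteration has *stage* $j$ if exactly $j$ coolings precede it, and let $n_j$ be the number of events in the iterations of stage $j$. We have shown that $\sum_{i\ge j}n_i\le3(J-j)$. Since $\Omega_j$ is nonnegative and nondecreasing, summation by parts and (13) yield

$$\sum_jn_j\le6N,\qquad\sum_jn_j\Omega_j\le3\sum_{j<J}\Omega_j\le189N. \tag{16}$$

*Step 3: the dual ascent cannot last.* With $T,b,m$ taken at the start of iteration $k$, define

$$\Psi_k:=\frac{\varphi_T(\xi^k)-b}T.$$

The algorithm maintains $b\le\varphi(\xi^k)\le b+16mT$. Therefore

$$0\le\Theta(\xi^k,T)\le\Psi_k\le\Theta(\xi^k,T)+16m. \tag{17}$$

If iteration $k$ has no event, then $\mu\gamma_y(y)\ge s$. Proposition 3.1 gives $\Psi_{k+1}\ge\Psi_k+0.45$.

Suppose instead that iteration $k$ has stage $j$ and contains $n\ge1$ events. The new temperature is $T'=4^iT$ with $-1\le i\le n$. The new value of $b$ is at most $\varphi(\xi^k)$, and $\xi^{k+1}\ge\xi^k$. We apply Proposition 3.2 c), or d) repeatedly, to the fixed function $\xi^k$, recalling that $\Omega$ is nonincreasing. This gives

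$$\Psi_{k+1}\ge\Theta(\xi^k,T')\ge\Theta(\xi^k,T)-2n\Omega_j\ge\Psi_k-n(34\Omega_j+16),$$

where the last inequality uses (17) and $m\le2\Omega_j+1$.

Summing over $k=1,\dots,K-1$ and using (16), we get

$$\Psi_K\ge0.45(K-1)-16.45\cdot6N-34\cdot189N>840N.$$

On the other hand, fewer than $J$ coolings have occurred, so $\sqrt T/\mu>t/N$ and $m\le49N$ at the end. Then (17) and Proposition 3.2 a) give

$$\Psi_K\le4N+10N+16\cdot49N=798N.$$

This contradiction completes the proof. □

**Corollary 4.1.** *In the setting of Theorem 4.1, the following hold.*

*a) If the oracle is demiclosed, then $x^k\to P_C(x^0)$ and $\xi^k(x^k)\to0$.*

*b) Under the error bound of Lemma 2.1 b), $\|x^k-P_C(x^0)\|=O\big(E_N(G)^{\theta/(2-\theta)}\big)$ for $k\ge2^{14}N$.*

*Proof.* By (5), $E_N(G)\to0$. Lemma 2.1 a) and (2) therefore give $x^k\to p$. Moreover, $0\le\xi^k(x^k)=\varphi(\xi^k)-f(x^k)\le f^*-f(x^k)\to0$. Item b) follows from Lemma 2.1 b) by minimizing over $\nu$ in (2). □

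### 4.2 Optimality

A *deterministic method with $N$ calls* chooses $N$ query points, and then an output $\hat x\in\mathcal H$, as arbitrary functions of the preceding answers. Let $\mathcal P(G,\nu,\eta)$ be the class of problems (3) equipped with an oracle that has gradients in $G$, satisfies $g>0$ outside $C$, and has $\omega(\nu)\le\eta^2$. The method is allowed to know $G$, $\nu$ and $\eta$. As in [11], we choose the answers adversarially.

**Theorem 4.2.** *Let $G\ne\{0\}$ be nonempty, bounded, convex and symmetric, and let $\nu>0$. Consider a deterministic method with $N\ge1$ calls.*

*i) On some problem in $\mathcal P(G,\nu,0)$, we have $\|\hat x-P_C(x^0)\|\ge\nu E_{8N}(G)/9$.*

*ii) If $\dim\operatorname{span}G\ge2$ and $\eta>0$, then on some problem in $\mathcal P(G,\nu,\eta)$ we have $\|\hat x-P_C(x^0)\|\ge\eta$.*

*Proof.* We may assume that $x^0=0$ and that no query is repeated. Multiplying $G$ and all cuts by $\nu$, we may also assume that $\nu=1$.

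Suppose that the queries $y^1,\dots,y^N$ have received affine answers $\gamma^1,\dots,\gamma^N$ with gradients in $G$. Call a point $p\in G$ *admissible* if

$$\gamma^i(p)\le0<\gamma^i(y^i)\quad\text{and}\quad f(y^i)+\gamma^i(y^i)\ge f(p),\qquad i=1,\dots,N.$$

For such a point, put $\gamma^0(x)=\langle p,p-x\rangle$ and $C=\{x:\gamma^i(x)\le0,\ 0\le i\le N\}$. Then $P_C(0)=p$. At every point not queried, let the oracle return a $\gamma^i$ that is largest there. Since $f+\gamma^0\ge f(p)$, the resulting problem belongs to $\mathcal P(G,1,0)$ and is consistent with all answers. To prove i), it therefore suffices to leave two admissible points at distance at least $2E_{8N}(G)/9$.

Put $M=8N$ and $\tau=\tau_M$, and let $n\le M$ attain the maximum that defines $\tau$. Then

$$\sum_{i=1}^n\log_2\frac{w_i}\tau=M,\qquad w_n\ge\tau. \tag{18}$$

The inequality is clear for $n=1$. For $n>1$ it follows from $\tau^{n-1}\ge2^{-M}w_1\cdots w_{n-1}$.

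*Case $n\le2$.* Here $\tau\le16^{-N}w_1$. Choose $a\in G$ with $\|a\|\ge w_1/2$. We maintain an interval $I$, initially $[0,1/2]$, such that $\lambda a$ is admissible for all $\lambda\in I$. Given a query $y$, put $u=\langle a,y\rangle/\|a\|^2$.

If $u$ is at most the midpoint of $I$, replace $I$ by its top quarter, with left endpoint $\lambda'$, and answer $\gamma(x)=\langle a,\lambda'a-x\rangle$. For $\lambda$ in the new interval,

$$\gamma(y)=(\lambda'-u)\|a\|^2\ge\tfrac12(\lambda-u)\|a\|^2\ge\tfrac12(\lambda^2-u^2)\|a\|^2\ge f(\lambda a)-f(y).$$

Otherwise, replace $I$ by its bottom quarter, with right endpoint $\lambda'$, and answer $\gamma(x)=\langle a,x-\lambda'a\rangle$. Now $f(y)\ge f(\lambda a)$ for $\lambda$ in the new interval.

In both situations $\gamma(\lambda a)\le0<\gamma(y)$. After $N$ queries, there remain admissible points at distance $4^{-N}\|a\|/2\ge\tau$, which is enough.

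*Case $n\ge3$.* Put $n'=\lfloor(n-1)/2\rfloor$, so that $n/4\le n'<n/2$, and let $\varepsilon=\tau^2/(32M)$. Choose successively $v_1,\dots,v_{n'}\in G$ such that $v_i$ has distance at least $w_i/2$ from the span of its predecessors. Let $e_1,\dots,e_{n'}$ be their Gram–Schmidt basis and $V$ their span.

We construct a point $z=\sum_iz_ie_i$ with $|z_i|\le8\varepsilon/\tau$, one coordinate at a time. Once $z_1,\dots,z_{i-1}$ are fixed, the value $\langle v_i,z\rangle$ depends only on $z_i$. It ranges over an interval $I$ of length at least $8\varepsilon w_i/\tau$.

While $I$ has length at least $8\varepsilon$, we treat a query $y$ as follows. If $\langle v_i,y\rangle$ is at least the midpoint of $I$, keep the bottom quarter of $I$ and answer $\gamma(x)=\langle v_i,x-y\rangle+\varepsilon$. Otherwise, keep the top quarter and use $-v_i$ in place of $v_i$. Either way,

$$\gamma(y)=\varepsilon,\qquad\gamma(z)\le-\varepsilon.$$

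When $I$ becomes shorter than $8\varepsilon$, fix a compatible $z_i$ and pass to the next coordinate.

By (18), this strategy can answer at least $\sum_{i\le n'}\log_4(w_i/\tau)\ge Mn'/(2n)\ge N$ queries. After the $N$-th, fix the remaining coordinates compatibly. Then $\|z\|^2\le32M\varepsilon^2/\tau^2=\varepsilon$.

Let $q$ be the point of least norm satisfying the $N$ cuts, so that $\|q\|^2\le\varepsilon$. The KKT conditions give $q=-\sum_i\alpha_i\nabla\gamma^i$ with $\alpha_i\ge0$, and

$$0\le f(q)\le f(z)+\sum_i\alpha_i\gamma^i(z)\le\frac\varepsilon2-\varepsilon\sum_i\alpha_i.$$

Thus $\sum_i\alpha_i\le1/2$, and $q\in V\cap\frac12G$.

It remains to find a long vector of $G$ orthogonal to $V$. Choose $a_1,\dots,a_n\in G$ spanning a parallelotope whose volume is at least half the supremum of such volumes. Each $a_i$ has distance at least $w_n/2$ from the span of the others, since otherwise replacing it would more than double the volume.

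The diagonal entries of the inverse Gram matrix are the inverse squares of these distances, so its trace is at most $4n/w_n^2$. Consequently, at least $n/2>n'$ eigenvalues of the Gram matrix are at least $w_n^2/8$. The span of their eigenvectors contains a vector $c$ such that $\sum_i|c_i|=1$ and $u:=\sum_ic_ia_i$ is orthogonal to $V$. Then $u\in G$ and

$$\|u\|^2\ge\frac{w_n^2}{8n}\ge\frac{\tau^2}{8M}=4\varepsilon.$$

Shrink $u$ so that $\|u\|^2=4\varepsilon$. The points $p^\pm=q\pm u/2$ belong to $G$, satisfy all cuts, and have $f(p^\pm)\le\varepsilon$. Hence they are admissible. Their distance is $2\sqrt\varepsilon=2E_{8N}(G)/\sqrt{32}$, which proves i).

For ii), use the strategy of the first case with some $a\in G$ such that $0<\|a\|\le\eta$. Choose a unit vector $e\perp a$ and $\kappa>0$ with $\kappa e\in G$. Define $C^\pm$ by the $N$ answers together with the cut $\kappa(\eta\mp\langle e,x\rangle)\le0$, and complete the oracle as before. For $\lambda$ in the final interval, $C^\pm$ contains $\lambda a\pm\eta e$, so $\omega\le f^*\le\eta^2$. The two sets are at distance at least $2\eta$. □

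*Remark 4.2.* Let $G$ be as in Theorem 4.2. The two theorems identify $\nu E_N(G)$ as the optimal error of deterministic methods on $\mathcal P(G,\nu,0)$, up to absolute constant factors in the error and in $N$. If $\dim\operatorname{span}G\ge2$, the optimal error on $\mathcal P(G,\nu,\eta)$ is $\eta+\nu E_N(G)$ in the same sense. Algorithm C attains all these orders simultaneously.

**Example 4.1.** Evaluating (1) gives the following rates, where $\alpha>0$.

| Widths | $E_N(G)$ |
|---|---|
| $w_n=1$ for all $n$ | $\frac12N^{-1/2}$ |
| $w_n\asymp n^{-\alpha}$ | $\asymp N^{-1/2-\alpha}$ |
| $w_n\asymp\exp(-cn^\alpha)$, $c>0$ | $\exp(-\Theta(N^{\alpha/(\alpha+1)}))$ |
| $w_n=1$ for $n\le d$, and $w_n=0$ for $n>d$ | $2^{-N/\min\{N,d\}}N^{-1/2}$ |

If $w_n\to0$, then the geometric means of the widths tend to zero, and hence so does $\tau_N$. The converse follows from (5). Thus $E_N(G)=o(N^{-1/2})$ if and only if $G$ is relatively compact.

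## 5 Subgradient Type Methods

Let $h:\mathcal H\to\mathbb R$ be convex and continuous, with $C=\{x:h(x)\le0\}\ne\emptyset$. A *subgradient oracle* returns

$$\gamma_y(x)=h(y)+\langle v,x-y\rangle,\qquad v\in\partial h(y).$$

This includes unconstrained convex minimization with known optimal value, considered in [5] and [6, Section 5].

If $h$ is Lipschitz, Theorem 4.1 applies with $G$ equal to the range of $\partial h$. Every positive upper bound for a Lagrange multiplier of (3) is then an exact penalty parameter, and a multiplier exists under Slater's condition. If $\partial h$ is only bounded on bounded sets, we divide each cut by $\max\{1,\|v\|\}$. The resulting oracle is demiclosed, because $h$ is weakly lower semicontinuous. Algorithm C then converges strongly without any constraint qualification.

Exact linearizations carry more information than arbitrary cuts. We next show that this does not help when $G$ contains orthogonal axes whose lengths are its widths.

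**Proposition 5.1.** *Let $G$ be as in Theorem 4.2. Suppose that there are orthonormal vectors $e_i$ with $w_ie_i\in G$ for all $i$ such that $w_i>0$. Then the problem in Theorem 4.2 i) can be chosen so that its oracle is a subgradient oracle of a function $h\in\Gamma$ with subgradients in $G$.*

*Proof.* As before, let $x^0=0$, $\nu=1$ and $M=8N$, and take $\tau$ and $n$ as in (18). Write $x_i=\langle e_i,x\rangle$, and put $\beta=\tau/(3M)$ and $M_i=\lfloor\log_9(w_i/\tau)\rfloor$ for $i\le n$.

The function $h$ will be the maximum of $M_i+1$ affine pieces for each coordinate $i\le n$. By (18), there are at least $M/\log_29\ge2N$ pieces in total.

Each coordinate has a center $c_i$ and a level $l_i$, both initially zero. It is *open* while $l_i\le M_i$. For an open coordinate, put $\beta_i=3^{M_i-l_i}\beta$ and

$$\psi_i(x)=3^{-l_i}w_i\big(|x_i-c_i|+\beta_i\big).$$

To *advance* this coordinate with sign $\sigma\in\{-1,1\}$ means to create the piece

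$$3^{-l_i}w_i\big(\sigma(x_i-c_i)+\beta_i\big),$$

and then to replace $c_i$ by $c_i-2\sigma\beta_i$ and $l_i$ by $l_i+1$. The created piece is bounded above by the old $\psi_i$. So is the new $\psi_i$, because $\frac13(2+\frac13)\le1$.

Given a query $y$, advance an open coordinate that maximizes $\psi_i(y)$, choosing $\sigma$ so that $\sigma(y_i-c_i)\ge0$. At $y$, the created piece is at least as large as every piece created later. The oracle returns the earliest piece that is maximal at $y$, and this answer remains correct for the final $h$.

After $N$ queries, we complete the construction in two ways: with all remaining signs equal to $1$, or with all equal to $-1$. In either case, $C$ is defined by one interval for each $x_i$, $i\le n$. This interval contains the final center, since a move of length $2\beta_i$ is followed by moves of total length at most $\beta_i$. Hence $|p_i|\le3^{M_i+1}\beta$.

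If $p_i\ne0$, then $p_i$ is an endpoint of its interval. Thus $p_i(p_i-x_i)$ is a positive multiple of one of the pieces, whose slope is at least $3^{-M_i}w_i$ in absolute value. The multiple is at most $3\beta\,9^{M_i}/w_i\le1/M$. Summing over $i\le n\le M$, we get $\langle p,p-x\rangle\le\max\{h(x),0\}$, and so $\omega(1)=0$.

Let $k_i$ be the number of pieces of coordinate $i$ not yet created after the $N$ queries, so that $\sum_ik_i\ge N$. If $k_i\ge1$, the two completions impose $x_i\le c_i-3^{k_i-1}\beta$ and $x_i\ge c_i+3^{k_i-1}\beta$, respectively. Since $9^{k_i-1}\ge k_i$, the two solutions are at distance at least $2\beta\sqrt N$. One of them has distance at least $\beta\sqrt N\ge E_{8N}(G)/9$ from the output. □

**Example 5.1.** Let $A\ne0$ be a compact linear operator between Hilbert spaces. Consider constraints $h_0(Ax)\le0$, with $h_0$ convex and $1$-Lipschitz, for which (3) has a Lagrange multiplier at most $\nu$. Here $G$ is the image of the unit ball under $A^*$. Its widths are the singular values of $A$, and it satisfies the hypothesis of Proposition 5.1. The functions constructed there have the form $h_0\circ A$.

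The optimal error is therefore $\nu E_N(G)$ in the sense of Remark 4.2, even for deterministic methods that know $A$. If $A$ is the inverse of the Dirichlet Laplacian on a bounded domain of $\mathbb R^d$, acting on $L^2$, Weyl's law gives the rate $N^{-1/2-2/d}$. If $A$ is the Dirichlet heat semigroup on a bounded interval at a fixed positive time, the rate is $\exp(-\Theta(N^{2/3}))$.

## 6 Concluding Remarks

We have given a quantitative form of the dual strong convergence principle of [6]. For problems with a given exact penalty parameter and cuts from a bounded, convex and symmetric set, the widths of that set determine the best rate of convergence in norm, up to absolute constants in the error and in the number of cuts. One Γ-Algorithm attains this rate for all such sets. It remains strongly convergent when the oracle is only demiclosed.

The results concern the number of oracle calls. Algorithm C stores all cuts, and at iteration $k$ it needs exact integrals against a log-concave density in dimension at most $k$. We have not analyzed the effect of approximating these integrals by sampling, and the constants have not been optimized. The lower bounds are proved only for deterministic methods. For subgradient oracles, they are proved only under the hypothesis of Proposition 5.1.
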